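# Nonlinear Hodge-Aware Learning on Simplicial Complexes: A Classification of Local Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convolutions on simplicial complexes (SCs) keep the gradient, curl and harmonic parts of a signal apart, whereas the activations of a neural network mix them. We determine which nonlinear networks avoid this mixing on every SC. We assume only continuity and a bounded receptive field, so the answer covers convolutional, message-passing and local attention models of any finite depth. First, we prove that a network preserves gradient signals exactly when it acts on them as a polynomial in cup products plus the gradient of a local potential. It preserves curl signals exactly when it acts on them as a constant linear combination of its inputs plus the boundary of a local potential. The networks that preserve curl-free or divergence-free signals have analogous descriptions. Second, a network that preserves harmonic signals can only combine them with constant coefficients, apart from terms caused by topology at the scale of its receptive field. Third, on SCs without small holes, every network that treats the three components independently has the form $\ell(x)+B_k^\top\phi(B_kx)+B_{k+1}\psi(B_{k+1}^\top x)$, where $\ell$ mixes channels linearly. Finally, a network that nearly obeys a conservation law on finitely many test complexes is uniformly close to one that obeys it exactly, on bounded-degree SCs of any size.

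## 1 Introduction

Data on simplices often obey an exact linear law. Currents are divergence-free, and arbitrage-free logarithmic exchange rates are curl-free. Yang, Leus & Isufi (2025) proposed that learning on SCs should respect the Hodge decomposition, which encodes these laws. They called an operator *Hodge-invariant* if it maps each Hodge subspace into itself. They proved that the filters of their simplicial complex convolutional neural network (SCCNN) are Hodge-invariant and act independently on the gradient and curl spaces.

This guarantee ends at the first activation, where energy spills from one subspace into the others. Their currency experiment shows the cost. The linear model removes all arbitrage but is less accurate on the harder tasks, while the tanh model is more accurate and leaves some arbitrage. Later work bounds the spillage for small inputs (Liao et al., 2026), adds global projections (Bastian et al., 2026), or builds particular constraint-preserving layers (Shikhman & Gilbertie, 2026).

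These works leave a basic question open: *what can a nonlinear network compute without spillage?* We answer it for all local networks at once.

**Contributions**

- In Section 3 we give necessary and sufficient conditions for a local network to preserve gradient, curl, curl-free or divergence-free signals. The inputs may have any number of channels and different positive orders. Cup products are the only nonlinear operations on cohomology that arise, and none arise on homology.
- In Section 4 we show that preserving harmonic signals forces a linear harmonic response. We then derive a normal form for nonlinear Hodge-aware networks.
- In Section 5 we prove a quantitative version for the two conservation laws, with a constant independent of the size of the complex.

Section 6 shows by examples that the hypotheses are needed, and Section 7 discusses earlier work. The proofs are in the appendices.

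## 2 Background

### 2.1 Simplicial signals and Hodge decomposition

All SCs are finite, and the node set $V$ of an SC $S$ is linearly ordered. We write $S[U]$ for the subcomplex induced on $U\subseteq V$. A *$p$-signal* is a real function on oriented $p$-simplices that changes sign with the orientation. On $p$-signals we abbreviate the incidence matrices as $\partial=B_p$ and $d=B_{p+1}^\top$.

Every signal has an orthogonal decomposition
$$x=x_{\rm G}+x_{\rm H}+x_{\rm C},\qquad x_{\rm G}\in\operatorname{im}d,\quad x_{\rm H}\in\ker d\cap\ker\partial,\quad x_{\rm C}\in\operatorname{im}\partial,$$
into gradient, harmonic and curl parts (Lim, 2020). We consider four *laws* that a signal may obey:

- the *cochain laws*, being a **gradient** ($\operatorname{im}d$) or being **curl-free** ($\ker d$);
- the *chain laws*, being a **curl** ($\operatorname{im}\partial$) or being **div-free** ($\ker\partial$).

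Cochain laws survive restriction and pullback along simplicial maps. Chain laws survive extension by zero and pushforward. On a cone, and in positive order, every curl-free signal is a gradient and every div-free signal is a curl.

An *input* is a tuple $x=(x^1,\dots,x^m)$ of signals of fixed orders $k_1,\dots,k_m\ge1$. It obeys a law if each entry does. The output has a fixed order $k\ge1$. Several output channels can be treated one at a time.

### 2.2 Local networks

For a simplex or node $\tau$, let $\mathcal N_r(\tau)$ be the subcomplex induced on the nodes at graph distance at most $r$ from $\tau$. Throughout, $r\ge1$. Let $\mathcal S_D$ be the class of SCs whose nodes have degree at most $D$.

**Definition 1** (Local operator). A *local operator of radius $r$* assigns to every SC $S$ a continuous map $F=F_S$ from inputs to signals, such that $F(x)(\tau)$ is determined by $(\mathcal N_r(\tau),\tau,x|_{\mathcal N_r(\tau)})$ up to order-preserving isomorphism. It *preserves* a law if, on every SC, its output obeys the law whenever its input does.

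We also use this term for maps between other orders, including order zero, and for operators defined only on $\mathcal S_D$.

An SCCNN with $L$ layers and filter order $T$ is local of radius $L(T+1)$. Message-passing simplicial networks (Bodnar et al., 2021) are local too. Hidden features may have any order. We assume neither smoothness nor orientation equivariance, so ReLU networks are included.

**Definition 2** (Localized family). A *localized family of radius $r$* assigns a $k$-signal $z_v(x)$, continuous in $x$, to every node $v$. The value $z_v(x)(\tau)$ is zero unless $v\in\mathcal N_r(\tau)$, and is otherwise determined by $(\mathcal N_r(\tau),\tau,v,x|_{\mathcal N_r(\tau)})$ up to order-preserving isomorphism.

The cup product of a $p$-signal and a $q$-signal is given on increasing tuples by
$$(a\smile b)(v_0,\dots,v_{p+q})=a(v_0,\dots,v_p)\,b(v_p,\dots,v_{p+q}).$$

**Definition 3** (Cup polynomial). A *cup polynomial* is an operator
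$$P(x)=\sum c_{i_1\dots i_j}\;x^{i_1}\smile\dots\smile x^{i_j}$$
with constant real coefficients. The sum runs over $i_1\le\dots\le i_j$ with $k_{i_1}+\dots+k_{i_j}=k$, and no input of odd order is repeated. A *channel mixing* is a linear cup polynomial, $\ell(x)=\sum_{k_i=k}c_ix^i$.

## 3 Networks that respect a Hodge subspace

Our main result classifies the local operators that preserve each law.

**Theorem 4.** *Let $F$ be a local operator of radius $r$, and fix a row of the table. Then $F$ preserves the law of that row if and only if there is a cup polynomial $P$, or a channel mixing $\ell$, such that for every $D$ the stated representation holds on $\mathcal S_D$ for all inputs obeying the law.*

| Law | Representation |
|---|---|
| gradient | $F(x)=P(x)+B_k^\top\phi(x)$ |
| curl | $F(x)=\ell(x)+B_{k+1}\psi(x)$ |
| curl-free | $F(x)=P(x)+\sum_v z_v(x)$, with every $z_v(x)$ curl-free |
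| div-free | $F(x)=\ell(x)+\sum_v z_v(x)$, with every $z_v(x)$ div-free |

*Here $\phi,\psi$ are local operators of radius $4r+4$, and $(z_v)$ is a localized family of radius $r$. These may depend on $D$. The operators $P$ and $\ell$ do not, and they are uniquely determined by $F$.*

The potential of a gradient signal is in general a global function of that signal. The first two rows say that, once finitely many explicit terms are removed, the potential of the output can be computed locally.

The last two rows identify these terms as the large-scale action of the network on cohomology and homology. For example, with two edge inputs and a triangle output, the only such action on curl-free inputs is a multiple of $x^1\smile x^2$. On div-free inputs, no large-scale class can pass between different orders.

### 3.1 Properties

**Activations.** The growth of the network restricts $P$ further.

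**Corollary 5.** *In Theorem 4, if every $F_S$ has at most linear growth, then $P$ is a channel mixing. If every $F_S$ is bounded, then $P=0$, respectively $\ell=0$.*

The first case covers SCCNNs with Lipschitz activations. The second covers networks that end in tanh.

**Equivariance.** Suppose that $F$ does not depend on the order of the nodes. Averaging over all orders then makes $\phi$, $\psi$ and $z_v$ permutation and orientation equivariant, and replaces $P$ by its antisymmetrization.

### 3.2 A deformation perspective

The classical theory of cohomology operations concerns rules that commute with maps between spaces. A network has no such property, since it may respond to the shape of a neighborhood in an arbitrary way.

We recover the property by deforming the complex one node at a time. Each step changes the output by a localized signal that still obeys the law. Repeated subdivision first shrinks the part of the input that the network sees. Gluing in a large simplex then makes all neighborhoods look alike. What remains is a single function on a standard simplex, and such functions can be classified.

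## 4 From Hodge-invariant to Hodge-aware

### 4.1 Harmonic signals

The third Hodge subspace is the most rigid. We say that $S$ has *no small cuts* if every curl-free $k$-signal supported in some $\mathcal N_{r+2}(v)$ is a gradient. It has *no small holes* if every div-free $k$-signal supported in such a ball is a curl. Both hold for a triangulated manifold of dimension above $k$ in which each ball of radius $r+3$ lies in an open disk.

**Theorem 6.** *Let $F$ be a local operator of radius $r$ that maps harmonic inputs to harmonic signals on every SC. There is a channel mixing $\ell$ such that, for every $S$ and every harmonic $x$:*

1. *$F(x)-\ell(x)$ is a sum of curl-free signals, each supported in a ball $\mathcal N_{r+2}(v)$;*
2. *if all inputs have order $k$, it is also a sum of div-free signals supported in such balls.*

*In particular, $F(x)=\ell(x)$ if $S$ has no small cuts. When all inputs have order $k$, the same holds if $S$ has no small holes.*

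A simplicial convolutional filter multiplies the whole harmonic space by one number. On these complexes, depth, width and nonlinearity cannot improve on this response without spillage.

**Corollary 7.** *If a local operator preserves gradient, curl and harmonic signals, then the operators $P$ and $\ell$ in the first two rows of Theorem 4 both equal the channel mixing of Theorem 6.*

### 4.2 Hodge-aware learning

Now let all inputs have order $k$. Yang et al. (2025) ask both for invariance of the subspaces and for independent learning within them. For nonlinear maps we formalize the two requirements as follows.

**Definition 8.** $F$ is *Hodge-aware* if $F(x)_\square=F(x_\square)$ for $\square\in\{\rm G,H,C\}$, for every SC and every input.

For $\rho\ge2r+5$, call $S$ *$\rho$-filled* if every div-free $k$-signal supported in a ball $\mathcal N_{2r+5}(v)$ is the boundary of a signal supported in $\mathcal N_\rho(v)$. This is a quantitative form of having no small holes.

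**Theorem 9.** *Let $F$ be a Hodge-aware local operator of radius $r$, and let $\rho\ge2r+5$. There are a channel mixing $\ell$ and local operators $\phi,\psi$ with $\phi(0)=0$ and $\psi(0)=0$ such that*
$$F(x)=\ell(x)+B_k^\top\phi(B_kx)+B_{k+1}\psi(B_{k+1}^\top x)\tag{1}$$
*for every input on every $\rho$-filled SC. Conversely, every operator of this form is Hodge-aware on all SCs.*

No degree bound is needed here. The three terms of (1) show that uncoupling the lower and upper adjacencies, a design principle of the SCCNN, is forced by Hodge-awareness. They also show where the nonlinearity belongs: between an incidence matrix and its transpose.

*Remark 10* (Relation to convolutional filters). Polynomial filters in place of $\phi$ and $\psi$ give back the simplicial convolutional filter. On $\mathcal S_D$ there are finitely many neighborhood types, so we may instead use one MLP per type, normalized to vanish at zero. The resulting networks are exactly Hodge-aware for all weights. By Theorem 9 they approximate every Hodge-aware local operator, uniformly over bounded inputs and $\rho$-filled members of $\mathcal S_D$.

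## 5 How robust is the classification to spillage?

A trained network usually obeys a conservation law only approximately. For a single signal this means little. On a path with $n$ edges the only div-free flow is zero, yet a flow with divergence at most $\varepsilon$ can have entries of size about $\varepsilon n/2$. Local operators cannot accumulate errors in this way.

**Theorem 11.** *Let all $m$ inputs have order $k$. For all $r$ and $D$ there are constants $N'$ and $C$, depending only on $r,k,m,D$, with the following property. Let $F$ be a local operator of radius $r$ such that*
$$\|B_{k+1}^\top F(x)\|_\infty\le\varepsilon$$
*for all curl-free $x$ with $\|x\|_\infty\le1$ on all SCs with at most $N'$ nodes. Then there is a local operator $\widetilde F=\ell+\sum_v\widetilde z_v$ of radius $3r+1$ on $\mathcal S_D$ such that*
$$\|F(x)-\widetilde F(x)\|_\infty\le C\varepsilon$$
*for all $S\in\mathcal S_D$ and all curl-free $x$ with $\|x\|_\infty\le1$. Here $\ell$ is a channel mixing, and each $\widetilde z_v(x)$ is exactly curl-free and supported in $\mathcal N_{r+1}(v)$.*

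*The same holds with "div-free" and $B_k$ in place of "curl-free" and $B_{k+1}^\top$.*

## 6 Examples

The following examples concern edge flows.

**Locality is needed.** The map $x\mapsto(\tanh x_{\rm H})_{\rm H}$ is Hodge-aware and is nonlinear on the harmonic space of arbitrarily long cycles. It uses a global projection.

**One family of complexes is not enough.** On cycle graphs, cubing each entry preserves harmonic flows. This fails once three edges can meet at a node.

**Small holes and cuts matter.** Cube the flow on every connected component that is a hollow triangle, and output zero elsewhere. This operator has radius two, preserves harmonic flows on every SC, and is nonlinear on them. The localized terms in Theorem 6 therefore cannot be dropped.

## 7 Related Works, Discussions and Conclusion

**Related works.** That the forms above preserve the laws is well known. Potentials are used to enforce conservation by Richter-Powell et al. (2022) and Shikhman & Gilbertie (2026). Elementwise nonlinearities between incidence matrices appear in higher-order Kuramoto and consensus models (Millán et al., 2020; DeVille, 2021). Cup products are used as layers by Khilar (2026) and Niedostatek et al. (2026). Our contribution is the converse. The nearest converse in machine learning that we know of is due to Horie & Mitsume (2024), who characterize message-passing layers that conserve the sum of a node signal.

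In the smooth setting, Palais (1959), Freed & Hopkins (2013) and Navarro & Sancho (2015) classify natural operations on differential forms. Their arguments use naturality under smooth maps, which has no counterpart among our hypotheses. On cubic lattices, local closed expressions are studied by Lüscher (1999) and Hydon & Mansfield (2004), using the lattice structure. Local formulas for cycles on combinatorial manifolds, without input signals, go back to Levitt & Rourke (1978) and Gaifullin (2004).

Two of our lemmas are known in substance. Lemma 12 is the formula of Owen (1972) for the Shapley value, also known as the Margulis–Russo formula. Lemma 13 is the van Est-type computation of the continuous cohomology of real Eilenberg–MacLane spaces (Brown & Szczarba, 1989), for which we include a proof. The estimate for nearly additive functions in Appendix C is a bounded-domain form of the theorem of Hyers (1941).

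**Discussions.** Our theorems concern guarantees that hold across all unweighted SCs. They do not classify networks that obey a law on just one mesh, and they exclude freely varying node inputs. The constants in Theorem 11 come from iterated subdivision and are not optimized.

**Conclusion.** A local Hodge-aware network can be arbitrarily nonlinear in the divergence and the curl of its input, but it is linear on large-scale harmonic content. Nonlinear learning from that content requires spillage or a nonlocal operation. If only the curl-free law has to be kept, cup products are the sole further possibility.

## A Proofs for Section 3

For an SC $Y$, the cylinder $Y\times[0,L]$ carries the staircase triangulation with $L$ layers and the lexicographic order. Its prism operator satisfies
$$\partial\operatorname{pr}y+\operatorname{pr}\partial y=y\times L-y\times0.\tag{2}$$

### A.1 Three tools

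**Lemma 12** (Switching). *For each $U\subseteq V$ let $b_U(x)$ be a $k$-signal on $S$, continuous in $x$. Suppose that $b_U(x)(\tau)$ is determined by $\mathcal N_r(\tau)$, $\tau$, and the restrictions of $x$ and $U$ to $\mathcal N_r(\tau)$. Then $b_V-b_\emptyset=\sum_vz_v$ for a localized family of radius $r$. Each $z_v$ is a convex combination of the differences $b_{U\cup v}-b_{U\setminus v}$, with coefficients independent of $x$.*

*Proof.* Let $\mathbb E_t$ be the expectation when each node joins $U$ independently with probability $t$. Put
$$z_v=\int_0^1\mathbb E_t\,[\,b_{U\cup v}-b_{U\setminus v}\,]\,dt .$$
The value at $\tau$ involves only $U\cap\mathcal N_r(\tau)$, so the family is localized. The chain rule gives $\frac{d}{dt}\mathbb E_tb_U=\sum_v\mathbb E_t[b_{U\cup v}-b_{U\setminus v}]$. Integrating proves the claim. ∎

Let $Z_n$ be the space of curl-free inputs on the standard simplex $\Delta^n$. For $f:Z_n\to\mathbb R$, define $\delta f:Z_{n+1}\to\mathbb R$ as the alternating sum of $f$ over the facets.

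**Lemma 13** (Rules on one simplex). *If $f:Z_k\to\mathbb R$ is continuous and $\delta f=0$, then $f=P+\delta h$ for a cup polynomial $P$ and a continuous $h:Z_{k-1}\to\mathbb R$.*

*Proof.* **Smoothing.** Let $\xi$ be a random tuple of signals of orders $k_i-1$, whose entries are independent with a common smooth, compactly supported density. Put $\bar f(x)=\mathbb Ef(x+d\xi)$. Since $d$ maps onto $Z_k$, the variable $d\xi$ has a smooth, compactly supported density on $Z_k$. Hence $\bar f$ is smooth.

On $\Delta^n\times[0,1]$, let $X$ be the pullback of $x$ plus $d\tilde\xi$, where $\tilde\xi$ equals $\xi$ on the top face and zero elsewhere. Then $X$ is curl-free. It restricts to $x$ at the bottom and to $x+d\xi$ at the top, and its construction commutes with passing to faces of $\Delta^n$.

Applying $f$ on each $k$-simplex gives a curl-free signal $f(X)$. By (2), $\bar f-f=\delta h_0$ for the continuous function $h_0(x)=\mathbb E\langle f(X),\operatorname{pr}\Delta^{k-1}\rangle$. We may therefore assume that $f$ is smooth.

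**Taylor expansion.** We use two standard facts.

- The cosimplicial vector space $Z^*:n\mapsto Z_n^*$ has a basis of cohomology given by the classes $x\mapsto x^i(0,\dots,k_i)$, of degree $k_i$. Indeed, $Z_\bullet$ is the product of the Eilenberg–MacLane objects $K(\mathbb R,k_i)$ (May, 1967, §23).
- For cosimplicial vector spaces $A,A'$, the cup product gives an isomorphism $H(A)\otimes H(A')\cong H(A\otimes A')$. This is the Eilenberg–Zilber theorem with the Künneth formula (Weibel, 1994, §8.5).

Face maps are linear, so differentiating $\delta f=0$ shows that the $j$th derivative $f^{(j)}(0)\in(Z_k^*)^{\otimes j}$ is a cocycle. It is thus a coboundary plus a combination of $j$-fold cup products of total order $k$. For $j=0$ it is just a coboundary, as $k\ge1$.

The remainder
$$x\longmapsto\int_0^1\frac{(1-t)^k}{k!}\,f^{(k+1)}(tx)\,dt$$
is a cocycle of degree $k$ in $\mathcal C\otimes(Z^*)^{\otimes(k+1)}$, where $\mathcal C_n$ is the space of continuous functions on $Z_n$. All $k_i$ are positive, so this tensor product has no cohomology in degree $k$. The remainder is therefore a coboundary.

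Set every multilinear argument equal to $x$ and apply Taylor's formula. This writes $f$ as a combination of cup monomials plus $\delta h$, with $h$ continuous. Finally, cup products of cocycles are graded commutative up to the coboundary of a natural bilinear expression (Steenrod, 1947). This brings the monomials into the form of Definition 3. ∎

**The test torus.** Let $\mathbb T$ be the standard triangulation of the torus with node set $(\mathbb Z/M)^n$, where $n=k\sum_ik_i+1$. Its degree is bounded independently of $M$. We take $M$ so large that all neighborhoods used below lie in coordinate cubes. For signals of orders $1,\dots,n-1$ the following hold.

- **(T1)** A curl-free signal supported in a cube is a gradient, because homology is spanned by coordinate tori that miss the cube. A div-free signal supported in a cube is a curl, because the cube is contractible.
- **(T2)** On a given cube, every curl-free signal agrees with some gradient, and every div-free signal agrees with some curl. This follows from (T1) by taking orthogonal complements.
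- **(T3)** For some harmonic input, the monomials of Definition 3 have linearly independent cohomology classes. Indeed, the cohomology ring is an exterior algebra on $n$ generators. Take the class $[x^i]$ to be a sum of $k$ products of $k_i$ generators, using no generator twice in the whole input.

### A.2 Proof of Theorem 4

The representations imply preservation by the Leibniz rule for cup products. For the converse, fix a law that $F$ preserves and call a signal *lawful* if it obeys that law.

Fix $N>k+2\max_ik_i+2$. Write $F\approx F'$ if, for lawful inputs on SCs with at most $N$ nodes, $F-F'$ is the sum of a localized family of radius $r$ whose members are lawful. This is an equivalence relation. Steps I–IV show that $F\approx P$ or $F\approx\ell$. Step V removes the bound on the number of nodes.

**Step I: Subdivision.** Let $S_U$ be the barycentric subdivision of $S$ holding $S[V\setminus U]$ fixed (Munkres, 1984, §16). Its nodes are the nodes of $S$ and the simplices of $S$ that meet $U$. We order them by cardinality and then lexicographically. Two adjacent nodes of $S_U$ are either nested simplices of $S$ or adjacent nodes of $S$.

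Let $s$ be the subdivision chain map. Let $\pi$ denote the simplicial map $\sigma\mapsto\min\sigma$ from $S_U$ to $S$, and also its chain map. Define
$$b_U(x)=s^\top F_{S_U}(\pi^\top x)\quad\text{(cochain laws)},\qquad b_U(x)=\pi F_{S_U}(sx)\quad\text{(chain laws)}.\tag{3}$$
These signals are lawful when $x$ is.

The value $b_U(x)(\tau)$ is a signed sum of values of $F$ at simplices $\theta$ whose nodes all meet $\tau$. Each such node, and each of its neighbors, is a simplex of $\mathcal N_1(\tau)$. By induction on the radius, $\mathcal N_r(\theta)$ lies in the subdivision of $\mathcal N_r(\tau)$. Lemma 12 gives $F=b_\emptyset\approx b_V$. Moreover, $b_V$ is again a local operator of radius $r$ that preserves the law on all SCs.

Repeat this $2q$ times, with $q=r+1$. We obtain $F\approx G$, where $G$ is given by (3) with the iterated subdivision $\operatorname{sd}^{2q}S$ and the composite maps $s,\pi$. For a node $w$ of this subdivision, let $\operatorname{car}(w)$ be the smallest simplex of $S$ that contains it. We claim that
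$$\operatorname{dist}(u,w)\le q\ \text{ in }\operatorname{sd}^{2q}S\quad\Longrightarrow\quad\pi(u)\in\operatorname{car}(w).\tag{4}$$

For $q=1$, the nodes $u,w$ are chains of simplices of $S$, one contained in the other, so they share a member $\sigma$. The node $\pi(u)$ belongs to the smallest member of $u$, and hence to $\sigma\subseteq\operatorname{car}(w)$.

For $q>1$, factor $\pi=\pi''\pi'$ through $T=\operatorname{sd}^{2q-2}S$. Choose $w'$ within distance $1$ of $w$ and within distance $q-1$ of $u$. By the case $q=1$, the node $\pi'(w')$ belongs to the carrier of $w$ in $T$, so $\operatorname{car}(\pi'w')\subseteq\operatorname{car}(w)$. Simplicial maps do not increase distances, so induction gives $\pi''(\pi'u)\in\operatorname{car}(\pi'w')$. This proves (4).

We now define a subcomplex $A(\tau)$ and a set of simplices called the *window* of $\tau$.

- For cochain laws, $A(\tau)$ is generated by the simplices that meet $\tau$, and the window consists of the faces of $\tau$.
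- For chain laws, the window consists of the simplices that contain $\tau$, and $A(\tau)$ is generated by them.

Then
$$G(x)(\tau)\text{ is determined by }A(\tau),\ \tau,\text{ and }x\text{ on the window of }\tau.\tag{5}$$

To see this for cochain laws, let $\theta$ lie in the subdivision of $\tau$. By (4), every node $u$ of $\mathcal N_r(\theta)$ has $\pi(u)\in\tau\cap\operatorname{car}(u)$. So $\mathcal N_r(\theta)$ lies in the subdivision of $A(\tau)$, and $\pi^\top x$ there involves only $x|_\tau$.

For chain laws, let $\pi(\theta)=\tau$. Every node $w$ of $\mathcal N_r(\theta)$ is within distance $q$ of every node of $\theta$, so (4) gives $\tau\subseteq\operatorname{car}(w)$. Hence the carrier of every simplex of $\mathcal N_r(\theta)$ belongs to the window. This proves (5).

**Step II: Symmetrization.** Reorder $V$ by listing $V\setminus U$ in its original order, followed by $U$ in a uniformly random order. Let $b_U$ be the expected output of $G$ on the reordered complex, with signals regarded as functions on oriented simplices. Lemma 12 gives $G\approx\bar G:=b_V$. The operator $\bar G$ preserves the law and satisfies (5) with respect to *all* simplicial isomorphisms.

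**Step III: Gluing in a simplex.** Let $S$ have at most $N$ nodes. Let $\Delta_U$ be the full simplex on $U$ and $N-|U|$ new nodes, and put $S^U=S\cup\Delta_U$. Extend $x$ by zero and define
$$b_U(x)=\bar G_{S^U}(x)\big|_S .$$

Write $A(\tau)$ for the subcomplex formed in $S$. The corresponding subcomplex of $S^U$ is $A(\tau)\cup\Delta_U$ if $\tau$ meets $U$ (cochain laws) or lies in $U$ (chain laws), and is $A(\tau)$ otherwise. Since $\Delta_U$ always has $N$ nodes, its isomorphism type is determined by $A(\tau)$ and $U\cap A(\tau)$. So Lemma 12 applies, and $z_v(x)(\tau)=0$ unless $v\in A(\tau)$. We check that $z_v(x)$ is lawful for lawful $x$.

*Gradient.* Extend $x$ to a gradient input on $S^U$. By (5), using this extension does not change $b_U(x)$, which is therefore a gradient.

*Curl-free.* Given a $(k+1)$-simplex $\eta$ of $S$, pull $x|_\eta$ back along a simplicial retraction $S^U\to\eta$. The result is curl-free and agrees with $x$ on $\eta$. By (5), $db_U(x)(\eta)=0$.

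*Chain laws.* If $\tau\notin S$, then $x$ vanishes on the window of $\tau$. Swapping two nodes of $\tau$ preserves the data in (5) and reverses the orientation of $\tau$, so $\bar G_{S^U}(x)(\tau)=0$. Thus $b_U(x)$ is div-free on $S$. Moreover, $z_v(x)$ is supported in the closed star of $v$, which is a cone. Hence it is a curl.

We conclude that $\bar G\approx\bar G_\Delta|_S$, where $\Delta\supseteq S$ is the full simplex on $N$ nodes.

**Step IV: The full simplex.** For cochain laws, (5) and symmetry give $\bar G_\Delta(x)(\tau)=f(x|_\tau)$ for a single continuous function $f$. Every curl-free input on a $(k+1)$-face extends to a gradient input on $\Delta$, so $\delta f=0$. Lemma 13 gives
$$\bar G_\Delta(x)|_S=P(x)+d\,h(x)$$
for lawful $x$ on $S$, where $h$ is applied on each $(k-1)$-simplex. We extend $h$ to all inputs by orthogonal projection onto $Z_{k-1}$. Let $h_v$ keep the values on simplices with smallest node $v$. Then $(dh_v)$ is a localized family of gradients, and $F\approx P$.

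For chain laws we pass to complements. For an ordered simplex $\sigma$ of $\Delta$ with ordered complement $\sigma^c$, put
$$(\star x)(\sigma^c)=\operatorname{sgn}(\sigma,\sigma^c)\,x(\sigma).$$
This sends order $p$ to order $N-2-p$, satisfies $\star\partial=\pm d\star$, and commutes with even permutations of the nodes.

By (5), the value of $\star\bar G_\Delta\star^{-1}$ on a face of order $N-2-k$ depends only on the input on that face. The order-preserving bijection between two such faces extends to an even permutation, because their complements have $k+1\ge2$ nodes. The operator is therefore given by a single function $f$, and $\delta f=0$ as before.

Apply Lemma 13 with input orders $N-2-k_i$ and output order $N-2-k$. By the choice of $N$, the sum of any two input orders exceeds the output order. The cup polynomial is therefore linear. Transforming back gives
$$\bar G_\Delta(x)=\ell(x)+\partial H(x)$$
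for div-free $x$, where $H(x)(\sigma)$ is a continuous function of $x$ on the simplices containing $\sigma$.

Average $H$ over all permutations of the nodes. The identity persists and $H$ becomes equivariant, so $H(0)=0$. If $x$ is supported on $S$, then $H(x)$ is supported on $S$ and is given by a local rule there. Splitting $H$ by smallest node, as above, shows that $F\approx\ell$.

**Step V: Large complexes and local potentials.** Fix $D$ and put $R=2r+2$. For a node $v$ of $S\in\mathcal S_D$, let $Q=\mathcal N_R(v)$, and let $\Sigma$ be the subcomplex induced on the nodes at distance exactly $R$ from $v$. Every coface of a simplex of $Q\setminus\Sigma$ lies in $Q$. Choose $N$ to be at least twice the largest possible number of nodes of $Q$. The local rule for $z_v$ from Steps I–IV is then defined on all of $\mathcal S_D$.

Replace a lawful pair $(S,x)$ by the following small pair.

| Law | Complex | Input |
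|---|---|---|
| curl-free | $Q$ | $x$ restricted to $Q$ |
| div-free | two copies of $Q$ glued along $\Sigma$ | $x$ on the first copy minus $x$ on the second |
| gradient, $x=du$ | $Q^+=Q\cup\operatorname{cone}(\Sigma)$ | $du'$, where $u'=u$ on $Q$ and $u'=0$ elsewhere |
| curl, $x=\partial u$ | $Q$ | $\partial u'$, where $u'$ is $u$ restricted to $Q$ |

The new input is lawful. In the second row this holds because $\partial(x|_Q)$ is supported on $\Sigma$, where the two copies cancel.

The new pair has at most $N$ nodes and agrees with $(S,x)$ on $\mathcal N_{2r+1}(v)$. That ball determines the whole signal $z_v(x)$, which is supported in $\mathcal N_{r+1}(v)$. It also determines both sides of the identity $F=P+\sum_wz_w$, or $F=\ell+\sum_wz_w$, at every simplex containing $v$. So the identity holds on $S$, and $z_v(x)$ is curl-free, respectively div-free. This proves the last two rows of the theorem.

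For the curl law, $z_v(x)=\partial\psi_v$ on $Q$, and hence on $S$.

For the gradient law, $z_v(x)=d\phi_v$ on $Q^+$. Since $z_v(x)$ vanishes on the cone, $\phi_v$ restricts there to a constant if $k=1$, and to a gradient if $k>1$. This restriction extends to a curl-free signal on $Q^+$. After subtracting the extension, $\phi_v$ is supported on $Q\setminus\Sigma$. Its extension by zero then satisfies $d\phi_v=z_v(x)$ on $S$.

In both cases choose the minimum-norm least-squares solution with the stated support. It is a linear function of $z_v(x)$, determined by $Q$ and $v$. Hence $\phi=\sum_v\phi_v$ and $\psi=\sum_v\psi_v$ are local operators of radius $2R=4r+4$.

**Uniqueness.** Take $D$ at least the degree of $\mathbb T$. By locality and (T2), each representation holds for all harmonic inputs on $\mathbb T$. By (T1),
$$F(x)_{\rm H}=P(x)_{\rm H},\quad\text{respectively}\quad F(x)_{\rm H}=\ell(x),\qquad\text{for harmonic }x\text{ on }\mathbb T.\tag{6}$$
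By (T3), this determines the coefficients. They are thus the same for all large $D$, and smaller $D$ are covered by restriction. ∎

*Proof of Corollary 5.* Apply (6) to $tx$, with $x$ as in (T3), and let $t\to\infty$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 6

**Step I: Making curl-free inputs harmonic.** Fix $U\subseteq V$. We build a complex $T$ with an input and a simplicial map $\kappa:T\to S$, starting from $S$, $x$ and the identity. For $p=\max_ik_i,\dots,1$ in turn, let $Y$ consist of the simplices of $T$ of order below $p$ that $\kappa$ maps into $U$. Replace $T$ by
$$(T\times\{0,1\})\cup(Y\times[0,1]),$$
and compose $\kappa$ with the projection. Replace each input $x^i$ of order $p$ by
$$x^i\times0-x^i\times1+\operatorname{pr}\big((\partial x^i)|_Y\big),$$
and pull the other inputs back along the projection.

Suppose that $x$ is curl-free and $\partial x$ is supported on $S[U]$. We claim that after round $p$:

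- all inputs are curl-free;
- those of order at least $p$ are div-free;
- the divergences of the others are supported over $U$.

The cylinder has dimension at most $p$. So an input of order above $p$ is merely duplicated, and an input of order $p$ stays curl-free. The latter becomes div-free by (2). An input of lower order stays curl-free under pullback, and it becomes two copies of itself plus a signal supported over $U$. This proves the claim, and the final input is harmonic.

Let $b_U(x)$ be the output of $F$ on the final complex, restricted to the bottom copy of $S$. The map $\kappa$ does not increase distances, and $\partial$ is applied to each input only once. Hence Lemma 12 applies with radius $r+1$.

We have $b_\emptyset=F$, and $b_V$ preserves the curl-free law. For harmonic $x$, every $b_U(x)$ is curl-free. Lemma 12, together with Theorem 4 applied to $b_V$, gives
$$F(x)=P(x)+\sum_vz_v(x)\qquad\text{for harmonic }x,\tag{7}$$
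where each $z_v(x)$ is curl-free and supported in $\mathcal N_{r+2}(v)$.

**Step II: $P$ is linear.** The nonlinear monomials of $P$ involve only inputs of order below $k$. Set all other inputs to zero, and define $b'_U$ as above using only the rounds $p<k$. Every $k$-simplex of the final complex now lies in one of the disjoint copies of $S$. Therefore $b'_V(x)$ is *harmonic* on $S$ for every curl-free $x$.

Take $S=\mathbb T$. Add to one input the gradient of a signal supported on a single simplex. This changes $b'_V$ by a harmonic signal supported in a cube, which is zero by (T1). So $b'_V$ is unchanged by adding any gradient input. By (T2) and locality, $b'_V(x)=b'_V(0)$ for all curl-free $x$.

For harmonic $x$, equation (7), Lemma 12 and (T1) give the equalities of cohomology classes
$$[P(x)]=[F(x)]=[b'_V(x)]=[b'_V(0)]=[P(0)]=0 .$$
By (T3), all nonlinear coefficients vanish. This proves statement 1, with $\ell=P$.

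**Step III: Inputs of one order.** Let all inputs have order $k$. Let $b_U$ be the output of $F$ after deleting the simplices of order above $k$ that meet $U$. A harmonic input stays harmonic under this deletion, so each $b_U(x)$ is div-free.

On the $k$-skeleton every div-free input is harmonic, so $b_V$ preserves the div-free law. Lemma 12 and Theorem 4 give statement 2 for some channel mixing $\ell'$. On $\mathbb T$, (T1) shows that $\ell'(x)=F(x)=\ell(x)$ for all harmonic $x$, so $\ell'=\ell$.

The last assertions hold because a harmonic signal that is a gradient or a curl is zero. ∎

*Proof of Corollary 7.* The torus $\mathbb T$ has no small cuts. Compare Theorem 6 with (6) and use (T3). ∎

### B.2 Proof of Theorem 9

For the converse, note that $\partial x=\partial x_{\rm G}$ and $dx=dx_{\rm C}$. The three Hodge components of (1) are therefore $F(x_{\rm G})$, $F(x_{\rm H})$ and $F(x_{\rm C})$.

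Now let $F$ be Hodge-aware. Then $F(0)=0$ and $F(x)=F(x_{\rm G})+F(x_{\rm H})+F(x_{\rm C})$. The cup polynomial in the gradient row of Theorem 4 is a channel mixing $\ell$, since all inputs have order $k$. We subtract it. Then on each $\mathcal S_D$ we have $F=d\phi_0$ on gradient inputs, with $\phi_0$ of radius $4r+4$.

**Step I: $F(x_{\rm G})$ is a local function of $\partial x$.** Put $R=r+2$. Given $\tau$, let $v=\min\tau$ and $Q=\mathcal N_R(v)$. Let $\Sigma$ be induced on the nodes at distance $R$ from $v$, and let $Y$ be the $(k-1)$-skeleton of $\Sigma$.

Let $g,h$ be gradient inputs on $Q$, with $\partial h$ supported on $\Sigma$. We claim that
$$F_Q(g+h)(\tau)=F_Q(g)(\tau).\tag{8}$$

Take $L=8r+10$ and define
$$T=(Q\times\{0,L\})\cup(Y\times[0,L]),\qquad h'=h\times0-h\times L+\operatorname{pr}\partial h .$$
The input $h'$ is harmonic, by (2) and because the cylinder has dimension at most $k$.

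Every neighborhood of radius $4r+4$ of a simplex of $T$ misses one copy of $Q$. It therefore lies in a subcomplex that deformation retracts to the other copy, and on this subcomplex $h'$ is a gradient. By locality, $F_T(h')=d\phi_0(h')$. Since $F_T(h')$ is also harmonic, it is zero.

The pullback $g'$ of $g$ to $T$ is a gradient, so Hodge-awareness gives $F_T(g'+h')=F_T(g')$. The neighborhood $\mathcal N_r(\tau)$ misses $\Sigma$, so evaluating at $\tau\times0$ gives (8).

For a tuple $y$ of $(k-1)$-signals, consider the equation $\partial g=y$ on $Q\setminus\Sigma$. Let $g(y)$ be its minimum-norm least-squares solution among gradient inputs on $Q$, and define
$$\Lambda(y)(\tau)=F_Q(g(y))(\tau).$$
This is a local operator of radius $R$ with $\Lambda(0)=0$. For $y=\partial x$, the input $x_{\rm G}|_Q$ is an exact solution. So (8) gives $F(x_{\rm G})=\Lambda(\partial x)$ on every SC.

**Step II: A potential that depends only on $\partial x$.** Let $y=\partial x$. Put
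$$S_U=(S\times0)\cup(S[U]\times[0,R+1]),\qquad b_U(y)=\Lambda_{S_U}(y)\big|_{S\times0},$$
with $y$ extended by zero. Since $y$ is still a boundary in $S_U$, each $b_U(y)$ is a gradient. Lemma 12 writes $b_V-\Lambda$ as a sum of localized gradients.

Apply the argument for the gradient law in Step V of Appendix A.2, with $R$ in place of $r$. On the coned ball, use as input the boundary of the restriction of $x$ to the ball. The argument gives $b_V-\Lambda=d\phi_1(y)$ with $\phi_1$ local. No degree bound is needed, because this localized family is defined on all SCs.

The signal $\lambda=\Lambda_{S_V}(y)$ is curl-free on the cylinder, and it vanishes on the top copy of $S$ by locality. By (2), $b_V=-d\operatorname{pr}^\top\lambda$, and $\operatorname{pr}^\top\lambda$ is local in $y$. Hence
$$F(x_{\rm G})=d\phi(\partial x),\qquad\phi=-\operatorname{pr}^\top\lambda-\phi_1 .$$
All these constructions vanish at $y=0$, so $\phi(0)=0$.

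**Step III: The remaining part.** The operator
$$\Psi(x)=F(x)-\Lambda(\partial x)=F(x_{\rm H})+F(x_{\rm C})$$
is local of radius $R$, since $\partial x$ on $Q\setminus\Sigma$ depends only on $x|_Q$. Its output is always div-free, and adding a gradient to $x$ does not change it.

Apply Lemma 12 to $b_U(x)=\Psi_{S[U]}(x|_{S[U]})$, extended by zero. This gives $\Psi=\sum_vz_v$. Each $z_v(x)$ is div-free, vanishes at $x=0$, and is unchanged by adding gradients. It is supported in $W=\mathcal N_{2r+5}(v)$ and is determined by $x|_W$.

Let $S$ be $\rho$-filled, and let $x'$ be the minimum-norm solution of $dx'=dx$ on $\mathcal N_\rho(v)$. Every div-free signal supported in $W$ is a boundary in $\mathcal N_\rho(v)$, so it is orthogonal to $x-x'$. Thus $x-x'$ is a gradient on $W$, and $z_v(x)=z_v(x')$.

Let $\psi_v$ be the minimum-norm solution of $\partial\psi_v=z_v(x')$ on $\mathcal N_\rho(v)$. It is a continuous function of $dx$ on this ball, and least squares extend it to arbitrary arguments and complexes. Then $\psi=\sum_v\psi_v$ is local, $\psi(0)=0$, and $\Psi(x)=\partial\psi(dx)$. ∎

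## C Proof for Section 5

*Proof of Theorem 11.* Choose $N$ as in Step V of Appendix A.2, and run Steps I–III of that proof on SCs with at most $N$ nodes. Property (5) uses only locality, so it still holds.

The verifications of lawfulness in these steps evaluate $F$ on complexes with a bounded number $N'$ of nodes. They use lawful inputs obtained by pullback, subdivision and extension by zero. None of these operations increases the supremum norm. Hence, for lawful $x$ with $\|x\|_\infty\le1$,
$$F(x)=\bar G_\Delta(x)|_S+\sum_vz_v(x),$$
where $dz_v(x)=O(\varepsilon)$, respectively $\partial z_v(x)=O(\varepsilon)$. Likewise, $\bar G_\Delta$ obeys the law up to $O(\varepsilon)$ for lawful inputs on $\Delta$ of norm at most one. All implied constants depend only on $r,k,m,D$.

The window of $\tau$ contains no $k$-simplex other than $\tau$. So $\bar G_\Delta(x)(\tau)=f(x(\tau))$ for a continuous odd function $f:\mathbb R^m\to\mathbb R$.

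Let $a,b,a+b\in[-1,1]^m$. Place the values $a$, $b$ and $-a-b$ on three facets of a $(k+1)$-face of $\Delta$, with their boundary orientations, and place zero on its other facets. Extend this curl-free input to $\Delta$ by a retraction. We obtain
$$|f(a+b)-f(a)-f(b)|\le\gamma,\qquad\gamma=O(\varepsilon).$$
For the div-free law the same argument applies after conjugating by $\star$, which leaves the odd entrywise rule $f$ unchanged.

Let $g(t)=f(te_i)-tf(e_i)$, and let $|g|$ attain its maximum $\mu$ over $[0,1]$ at $t$.

- If $t\le\frac12$, then $\mu\ge|g(2t)|\ge2\mu-\gamma$.
- If $t>\frac12$, then $|g(1-t)|\ge\mu-\gamma$ because $g(1)=0$. Hence $\mu\ge|g(2-2t)|\ge2\mu-3\gamma$.

In both cases $\mu\le3\gamma$. It follows that $|f(a)-\sum_ia_if(e_i)|\le4m\gamma$ on $[-1,1]^m$. With $\ell(x)=\sum_if(e_i)\,x^i$ we get
$$F(x)=\ell(x)+\sum_vz_v(x)+O(\varepsilon).$$

The curl-free and div-free replacements in Step V do not increase the supremum norm. So this estimate, and the bound on $dz_v$ or $\partial z_v$, hold on all of $\mathcal S_D$.

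Finally, let $\widetilde z_v(x)$ be the orthogonal projection of $z_v(x)$ onto the lawful signals supported on $\{\tau:v\in\mathcal N_r(\tau)\}$. The restriction of $d$, or of $\partial$, to signals with this support is determined by $\mathcal N_{r+1}(v)$. Only finitely many such matrices occur in $\mathcal S_D$, so their nonzero singular values are bounded below. Hence $\|\widetilde z_v(x)-z_v(x)\|_\infty=O(\varepsilon)$.

Each simplex receives contributions from a bounded number of nodes $v$, all within distance $r$ of it. Each $\widetilde z_v$ is determined by $\mathcal N_{2r+1}(v)$ and the input there. Thus $\widetilde F=\ell+\sum_v\widetilde z_v$ has radius $3r+1$ and satisfies the claimed bound. ∎
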